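# Sharp Limits for Active Subspaces in Infinite Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

Kundu and Wycoff (2025) extend active subspaces to Hilbert space and bound the surrogate error by a trailing eigenvalue sum. We determine how far this can be improved for functionals with Lipschitz gradient. For Gaussian inputs whose covariance eigenvalues decay like $j^{-\alpha}$, we find three worst cases, each with its exact leading constant. The trailing sum after $n$ directions decays like $(\log n)^{-\alpha}$. The error of the active subspace decays like $n^{-1}(\log n)^{-\alpha}$. The error of the best subspace decays like $n^{-\alpha}(\log n)^{-\alpha}$. The active subspace is thus polynomially suboptimal, and it remains so under strong convexity. Spanning the sampled inputs together with their gradients attains the optimal order. For optimization, we show that an active subspace of arbitrarily large dimension is worth, in the worst case, exactly one gradient step.

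## 1 Introduction

Computational models often take a function as input, and a common first step in studying them is to reduce that function to a few linear coordinates. Active subspace analysis (Constantine, Dow and Wang, 2014) chooses the coordinates from gradients. For a functional $f$ on a Hilbert space $\mathcal H$ and a random input $U\sim\rho$, Kundu and Wycoff (2025) study
$$\mathcal C=\mathbb E[\nabla f(U)\otimes\nabla f(U)].$$
Let $\lambda_1\ge\lambda_2\ge\cdots$ be its eigenvalues and $\mathcal A_n$ the span of the first $n$ eigenfunctions. For a finite dimensional subspace $V$ with orthogonal projector $P_V$, write
$$\operatorname{Err}(f,V)=\mathbb E\big(f(U)-\mathbb E[f(U)\mid P_VU]\big)^2 .$$
Their Theorem 2 gives
$$\operatorname{Err}(f,\mathcal A_n)\le C_\star T_n(f),\qquad T_n(f):=\sum_{i>n}\lambda_i. \tag{1}$$

This leaves open how quickly $T_n$ must decay when $f$ is smooth, how much is lost in (1), and how much better another subspace could be. We answer all three questions. Our contributions are:

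1. We replace the trailing sum in (1) by a single eigenvalue.
2. We show that, in infinite dimension, gradient fields have the same possible spectra as arbitrary Lipschitz maps.
3. We find the exact worst-case asymptotics of the trailing sum, the active subspace error, and the error of the best subspace.
4. We give a Monte Carlo subspace of optimal order that needs no knowledge of the input covariance.
5. We find the exact worst-case limit of optimization over the active subspace.

## 2 Motivation and Background

We first review earlier work and then describe the mechanism behind our examples.

### 2.1 Error Bounds in Infinite Dimension

Bounds like (1) come from conditional Poincaré inequalities. Schwab, Westermann and Zech (2026) review the Hilbert space theory. Zahm et al. (2020) minimize the Gaussian Poincaré bound using a covariance-weighted eigenproblem and compare it with principal components. They also show that a sum of rapidly oscillating sines can mislead a gradient-based ranking. We will show that their weighted subspace is asymptotically minimax for the error itself, including the constant.

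The closest lower bounds concern operator learning. Lanthaler, Mishra and Karniadakis (2022) observe that a nonlinear map can destroy the decay of a covariance spectrum. Adcock, Griebel and Maier (2024) exclude algebraic rates for learning Lipschitz operators. Liu (2026) obtains the sharp order $(\log N)^{-\alpha}$ for the squared error from $N$ samples with unrestricted output dimension. The order in our Lemma 2, though not its constant, can be read from Liu's Hermite truncation and tensor features.

These lower bounds do not treat gradient fields or the best input subspace of a known scalar functional. To our knowledge, even the orders in Theorem 3(ii)–(iv) are new.

### 2.2 Sensitivity without Variance

Split the input as $u=y+z$, where $z$ lies in directions of very small variance. The functional $\langle G(y),z\rangle$ is almost zero under $\rho$, but its gradient is almost $G(y)$. If $G$ turns through many orthogonal directions, these fill the active subspace and displace directions that matter. Infinite dimension always supplies such a $z$, because the input variances are summable.

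## 3 Worst-Case Active Subspaces in Hilbert Space

Let $\mathcal H$ be real, separable and infinite dimensional. Unless stated otherwise, $\rho=N(0,\Sigma)$, where $\Sigma$ has eigenvalues $\mu_1\ge\mu_2\ge\cdots>0$ and orthonormal eigenbasis $(e_j)$. Write $u_j=\langle u,e_j\rangle$. Our statements hold however ties are broken in $\mathcal A_n$.

**Definition 1.** For $L>0$ and $m<L$, put $\beta=(L+m)/2$ and $\omega=(L-m)/2$. The class $\mathcal F(m,L)$ consists of the $C^1$ functionals for which $u\mapsto\nabla f(u)-\beta u$ is $\omega$-Lipschitz.

For $C^2$ functionals this means $mI\preceq\nabla^2f\preceq LI$. Thus $m=-L$ gives all functionals with $L$-Lipschitz gradient, $m=0$ the convex ones, and $m>0$ the strongly convex ones.

We begin by sharpening (1).

**Theorem 1 (Single-eigenvalue bound).** *Every $f\in\mathcal F(m,L)$ satisfies $\operatorname{Err}(f,\mathcal A_n)\le\lambda_{n+1}\operatorname{tr}\Sigma$. If $m>0$, then*
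$$\operatorname{Err}(f,\mathcal A_n)\le\lambda_{n+1}\sum_j\min\{\mu_j,\ \lambda_{n+1}/m^2\}.$$

*Proof.* Appendix A.

To use this bound we need to know which spectra occur. One might expect the symmetry of the Hessian to restrict them, but it does not.

**Theorem 2 (Gradients have all Lipschitz spectra).** *Let $\rho$ be any Borel law on $\mathcal H$ with finite second moment. For every $1$-Lipschitz $G:\mathcal H\to\mathcal H$ and every $\eta>0$, there is $f\in\mathcal F(-1,1)$ such that the eigenvalue sequences of $\mathcal C$ and $\mathbb E[G(U)\otimes G(U)]$ are within $\eta$ in $\ell^1$.*

*Proof.* Appendix B.

For our main result, assume
$$\mu_j\sim c_0j^{-\alpha},\qquad \alpha>1, \tag{2}$$
and define
$$\delta_n=c_0\Big(\frac{K_\alpha}{\log n}\Big)^{\alpha},\qquad K_\alpha=\int_0^\infty\frac{\log(1+1/\nu)}{(\nu(\nu+1))^{1/\alpha}}\,d\nu .$$

**Theorem 3 (Exact worst cases).** *Assume (2). With suprema over $f\in\mathcal F(m,L)$, the following hold as $n\to\infty$.*

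*(i) (Trailing sum)*
$$\sup_f T_n(f)\sim\omega^2\delta_n .$$

*(ii) (Best subspace)*
$$\sup_f\ \inf_{\dim V\le n}\operatorname{Err}(f,V)\sim\Big(\frac{\alpha}{\alpha+1}\Big)^{\alpha}\mu_n\,\omega^2\delta_n .$$
*The span of the $n$ leading eigenfunctions of $\mathcal C\Sigma$ attains this asymptotic bound.*

*(iii) (Active subspace) If $m\le0$, then*
$$\sup_f\operatorname{Err}(f,\mathcal A_n)\sim\frac{\operatorname{tr}\Sigma}{n}\,\omega^2\delta_n .$$

*(iv) (Active subspace under strong convexity) If $m>0$, then*
$$\sup_f\operatorname{Err}(f,\mathcal A_n)\asymp(\delta_n/n)^{2-1/\alpha}.$$

*Proof.* Appendices C and D.

By (i) and (iii), the worst case of (1) overstates the worst error by at least a factor of order $n$. Part (ii) limits every choice of $n$ linear coordinates, even one made with complete knowledge of $f$. Since $1<2-1/\alpha<\alpha$, the active subspace misses this limit by a power of $n$ in all cases.

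The exponent in (iii) persists under faster covariance decay and under any amount of differentiability.

**Theorem 4 (Saturation).** *For every Gaussian $\rho$ as above, without assuming (2), there is a convex $C^\infty$ functional whose derivatives of each order at least two are bounded, such that along a sequence $n\to\infty$,*
$$T_n(f)\ge n^{-o(1)},\qquad \operatorname{Err}(f,\mathcal A_n)\ge n^{-1-o(1)}.$$

*Proof.* Appendix E.

By comparison, the first $n$ principal components have error at most $\mu_{n+1}\operatorname{tr}\mathcal C$, by (3) below. When $\mu_j=e^{-j}$, ignoring this functional altogether is exponentially better than using its active subspace.

## 4 Monte Carlo Estimation of a Rate-Optimal Subspace

The optimal subspace in Theorem 3(ii) requires both $\mathcal C$ and $\Sigma$. Its order of error can be reached from samples alone. Kundu and Wycoff compare the span of random inputs with the span of sampled gradients. We use the sum of these two spaces.

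**Definition 2.** For independent $U^{(1)},\dots,U^{(B)}\sim\rho$, let
$$\widehat V_B=\operatorname{span}\{U^{(b)},\ \nabla f(U^{(b)}):b\le B\}.$$

**Theorem 5 (Optimal order).** *Under (2),*
$$\sup_{f\in\mathcal F(m,L)}\mathbb E\operatorname{Err}(f,\widehat V_B)\asymp(B\log B)^{-\alpha}.$$

*Proof.* Appendix F.

## 5 Applications

### 5.1 Surrogate Modeling with Brownian Inputs

For Brownian motion in $L^2[0,1]$ we have $\mu_j\sim(\pi j)^{-2}$ and $\operatorname{tr}\Sigma=1/2$. Substituting $\nu=\sinh^2s$ gives $K_2=4\int_0^\infty\log\coth s\,ds=\pi^2/2$. For functionals with $1$-Lipschitz gradient, Theorem 3 becomes:

| Quantity | Worst-case asymptotics |
|---|---|
| Trailing sum in (1) | $\pi^2/(4\log^2n)$ |
| Error of the active subspace | $\pi^2/(8n\log^2n)$ |
| Error of the best subspace | $1/(9n^2\log^2n)$ |

### 5.2 Optimization

Kundu and Wycoff also use the active subspace as a search space, and it beats a random subspace on their test problems. To isolate the choice of space, we allow exact minimization within it. Fix $0<m<L$ and $u^*\ne0$. For $f$ minimized at $u^*$, put
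$$\operatorname{Gap}(f,V)=\frac{\min_Vf-f(u^*)}{f(0)-f(u^*)}.$$

**Theorem 6 (One gradient step).** *With suprema over the $f\in\mathcal F(m,L)$ minimized at $u^*$,*
$$\lim_{n\to\infty}\sup_f\operatorname{Gap}(f,\mathcal A_n)=\Big(\frac{L-m}{L+m}\Big)^2 .$$
*For every $B$, the same constant is a lower bound on the worst expected gap of the span of $B$ sampled gradients.*

*Proof.* Appendix G.

This constant is the worst case of a single steepest descent step. The random subspace $V_B=\operatorname{span}\{U^{(b)}:b\le B\}$ instead has gap at most $(L/m)\operatorname{dist}(u^*,V_B)^2/\|u^*\|^2$. That bound tends to zero almost surely and does not depend on $f$.

## 6 Discussion

**Summary and Conclusions.** Smoothness forces only logarithmic decay of the trailing spectrum of $\mathcal C$. The active subspace is far more accurate than this suggests, but it falls polynomially short of the best subspace. Weighting by the covariance closes the gap exactly, and appending the sampled inputs closes it up to a constant. These are worst-case statements, and they are compatible with good performance on particular models.

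**Future Work.** We have not determined the constant in Theorem 3(iv). Our examples for the surrogate error are not holomorphic, and the corresponding rates for holomorphic PDE functionals would be of interest.

## Appendix A: Proof of Theorem 1

Given $V$, let $Q=I-P_V$ and let $\Pi$ project onto $\Sigma^{1/2}V$. The residual $U-\mathbb E[U\mid P_VU]$ is Gaussian and independent of $P_VU$, with covariance
$$\Sigma_V=\Sigma^{1/2}(I-\Pi)\Sigma^{1/2}=Q\Sigma_VQ\preceq\Sigma .$$
Applying the Gaussian Poincaré inequality to the residual gives, as in Zahm et al. (2020),
$$\operatorname{Err}(f,V)\le\operatorname{tr}(\Sigma_V\mathcal C). \tag{3}$$
For $V=\mathcal A_n$ we have $Q\mathcal CQ\preceq\lambda_{n+1}I$. The right side of (3) is then at most $\lambda_{n+1}\operatorname{tr}\Sigma_V$, which proves the first bound.

Now let $m>0$, and let $v\in\mathcal A_n^\perp$ be a unit eigenvector of $\Sigma_V$ with eigenvalue $s>0$. Then $U=W+\sqrt s\,\xi v$, with $\xi$ standard normal and independent of $W$. The function $t\mapsto\langle\nabla f(W+tv),v\rangle$ has slope at least $m$, so its conditional variance at $t=\sqrt s\,\xi$ is at least $m^2s$. Hence
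$$m^2s\le\langle v,\mathcal Cv\rangle\le\lambda_{n+1}.$$
Since also $\Sigma_V\preceq\Sigma$, the $j$th eigenvalue of $\Sigma_V$ is at most $\min\{\mu_j,\lambda_{n+1}/m^2\}$. ∎

## Appendix B: Proof of Theorem 2

We use the extension theorem of Wells (1973); see also Azagra, Le Gruyer and Mudarra (2018). Values $\phi$ and vectors $G$ prescribed on a subset of a Hilbert space extend to a function with $1$-Lipschitz gradient, having those values and gradients, if and only if all $a,b$ in the subset satisfy
$$\phi(b)\le\phi(a)+\tfrac12\langle G(a)+G(b),b-a\rangle+\tfrac14\|a-b\|^2-\tfrac14\|G(a)-G(b)\|^2 .$$

**Lemma 1 (Lifting).** *Let $Y\perp Z$ be closed subspaces and let $G:Y\to Z$ be $1$-Lipschitz. There is $g:Y\oplus Z\to\mathbb R$ with $1$-Lipschitz gradient such that*
$$\|\nabla g(y+z)-G(y)\|\le\|z\|\qquad(y\in Y,\ z\in Z).$$

*Proof.* Prescribe the value $0$ and the gradient $G(y)$ at each $y\in Y$. The inner product in Wells' condition vanishes because $Y\perp Z$. What remains is the Lipschitz condition on $G$. The extension has $\nabla g(y)=G(y)$, which gives the estimate. ∎

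To prove Theorem 2, let $Z$ be the closed span of the vectors beyond the $N$th in an orthonormal basis, and let $Y=Z^\perp$. Let $\iota:\mathcal H\to Z$ be a linear isometry, and apply Lemma 1 to $\iota G|_Y$. Then
$$\|\nabla g(U)-\iota G(U)\|\le2\|P_ZU\|,$$
which tends to zero in $L^2$ as $N\to\infty$. The two second moment operators therefore differ by $o(1)$ in trace norm. This norm dominates the $\ell^1$ distance between their ordered eigenvalues. ∎

## Appendix C: Spectra of Lipschitz Maps

Assume (2), and use standardized coordinates $x_j=u_j/\sqrt{\mu_j}$. For $t>0$ define $\nu_j>0$ by
$$\nu_j(\nu_j+1)=\mu_j/t .$$
The geometric law on $\{0,1,\dots\}$ with mean $\nu$ has masses $\nu^k/(1+\nu)^{k+1}$ and entropy
$$h(\nu)=\log(1+\nu)+\nu\log(1+1/\nu).$$
Put $S(t)=\sum_jh(\nu_j)$, a decreasing function of $t$. Since $h'(\nu)=\log(1+1/\nu)$, dominated convergence gives
$$S(t)=\int_0^\infty\#\{j:\mu_j>t\nu(\nu+1)\}\,h'(\nu)\,d\nu\sim K_\alpha(c_0/t)^{1/\alpha}\qquad(t\to0). \tag{4}$$
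In particular, $S(a\delta_n)\sim a^{-1/\alpha}\log n$ for each fixed $a>0$.

The next proof adapts the maximum entropy property of thermal oscillator states.

**Lemma 2 (Upper bound).** *Uniformly over $1$-Lipschitz $G:\mathcal H\to\mathcal H$,*
$$\inf_{\dim V\le n}\mathbb E\operatorname{dist}(G(U),V)^2\le(1+o(1))\delta_n .$$

*Proof.* Centering $G$ costs one dimension, so assume $\mathbb EG(U)=0$. Conditioning on the first $d$ coordinates preserves the Lipschitz bound and converges in $L^2$. It therefore suffices to treat functions of $d$ coordinates, uniformly in $d$.

Let $R$ be $G$ with its components along the $n$ leading eigenvectors of $\mathbb E[G\otimes G]$ removed. We must bound $t=\mathbb E\|R\|^2$, which we may assume positive. The map $R$ is centered and $1$-Lipschitz. With $U'$ an independent copy of $U$, it follows that
$$\|\partial_{x_j}R\|^2\le\mu_j,\qquad \mathbb E\|R\|^4\le M:=\mathbb E\|U-U'\|^4 .$$
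Also $\mathbb E\|G\|^2\le\operatorname{tr}\Sigma$, so $\|\mathbb E[R\otimes R]\|_{\rm op}\le\operatorname{tr}\Sigma/n$.

Let $H_k$ be the normalized Hermite polynomials. For $\nu>0$, the functions
$$\psi_k(x)=(2\nu+1)^{1/4}e^{-\nu x^2/2}H_k(\sqrt{2\nu+1}\,x)$$
form an orthonormal basis of $L^2(N(0,1))$. For Lipschitz $\phi$, the identity $H_k'=\sqrt kH_{k-1}$ and Gaussian integration by parts give
$$\begin{aligned}(2\nu+1)\sum_kk\langle\phi,\psi_k\rangle^2&=\mathbb E(\phi'+\nu x\phi)^2\\&=\mathbb E\phi'^2+\nu(\nu+1)\mathbb E[(x^2-1)\phi^2]+\nu^2\mathbb E\phi^2 .\end{aligned}\tag{5}$$

Take the tensor basis with parameter $\nu_j=\nu_j(t)$ in coordinate $j$, and set $p_k=\|\mathbb E[R\psi_k]\|^2/t$ for multi-indices $k$. This is a probability distribution with $p_k\le\operatorname{tr}\Sigma/(nt)$. Let $r=\|R\|^2/t$, a probability density. Summing (5) over the components of $R$ yields
$$\sum_kp_kk_j\le\nu_j+\frac{\nu_j(\nu_j+1)}{2\nu_j+1}\,\mathbb E[(x_j^2-1)r].$$
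The entropy of $p$ is at least $\log(nt/\operatorname{tr}\Sigma)$. It is at most its cross entropy with the product of the geometric laws of means $\nu_j$. Therefore
$$\log\frac{nt}{\operatorname{tr}\Sigma}\le S(t)+\mathbb E[rW],\qquad W=\sum_{j\le d}b_j(x_j^2-1),$$
where
$$0\le b_j:=\frac{\nu_j(\nu_j+1)}{2\nu_j+1}\log(1+1/\nu_j)\le\min\{1,h(\nu_j)\}.$$

For $0<s\le1/4$ we have $\log\mathbb Ee^{sW}\le2s^2\sum_jb_j^2\le2s^2S(t)$. Jensen's inequality gives $\mathbb E[r\log r]\le\log\mathbb Er^2\le\log(M/t^2)$. The entropy inequality $s\mathbb E[rW]\le\log\mathbb Ee^{sW}+\mathbb E[r\log r]$ now shows that
$$\log\frac{nt}{\operatorname{tr}\Sigma}\le(1+2s)S(t)+\frac1s\log\frac M{t^2}. \tag{6}$$
Fix $a>1$ and choose $s$ with $(1+2s)a^{-1/\alpha}<1$. By (4), inequality (6) fails at $t=a\delta_n$ for large $n$. By monotonicity it fails at every larger $t$. ∎

For the converse we need control of the whole spectrum. We use random Fourier features (Rahimi and Recht, 2007) and the typical subspace argument of Hausladen et al. (1996). Write $\|\cdot\|_1$ for the trace norm.

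**Lemma 3 (Prescribing the spectrum).** *Fix $\eta\in(0,1)$, an integer $J\ge0$, and $b\ge1$. For each $n$, let $D\le bn$ be even, and let $\pi\in\mathbb R^D$ be a probability vector with $\pi_{2i-1}=\pi_{2i}\le b/n$. Put*
$$t=(1-\eta)\delta_n,\qquad Y=\operatorname{span}\{e_j:J<j\le\log^2n\}.$$
*For large $n$ there is a $1$-Lipschitz $G:Y\to\mathbb R^D$ such that*
$$\mathbb E[G(P_YU)\otimes G(P_YU)]=t\operatorname{diag}(\pi)^{1/2}\,\Gamma\operatorname{diag}(\pi)^{1/2},\qquad\|\Gamma-I\|_1=o(n).$$

*Proof.* Draw independent standard Gaussian vectors $\zeta_1,\dots,\zeta_{D/2}$ in $Y$. Let the $i$th pair of coordinates of $G(y)$ be
$$\sqrt{2t\pi_{2i}}\ \big(\cos(\langle\zeta_i,y\rangle/\sqrt t),\ \sin(\langle\zeta_i,y\rangle/\sqrt t)\big).$$
Its Jacobian satisfies $G'(y)^*G'(y)=\sum_i2\pi_{2i}\,\zeta_i\otimes\zeta_i$ at every $y$. This operator has mean $I$ and Hilbert–Schmidt variance $O(\log^4n/n)$. The Lipschitz constant of $G$ is therefore $1+o_P(1)$.

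The second moment has the stated form, with $\Gamma$ unitarily equivalent to the Gram matrix of the $D$ functions $\phi_{\pm\zeta_i}$, where $\phi_\zeta(y)=\exp(\mathrm i\langle\zeta,y\rangle/\sqrt t)$. Inner products are taken under the law of $P_YU$.

The operator $\mathcal K=\mathbb E_\zeta[\phi_\zeta\otimes\phi_\zeta]$ has kernel $\exp(-\|y-y'\|^2/(2t))$. By Mehler's formula (Rasmussen and Williams, 2006, §4.3.1), its eigenvalues are
$$q_k=\prod_{J<j\le\log^2n}\frac{\nu_j^{k_j}}{(1+\nu_j)^{k_j+1}} .$$
Under the law $q$, the variable $-\log q_k$ has mean
$$\sum_{J<j\le\log^2n}h(\nu_j)\sim(1-\eta)^{-1/\alpha}\log n,$$
since the omitted coordinates contribute $o(\log n)$ to (4). Its variance is at most $\sum_j\nu_j(\nu_j+1)\log^2(1+1/\nu_j)=O(\log n)$. By Chebyshev's inequality, for some fixed $\eta'>0$ the eigenvalues exceeding $n^{-1-\eta'}$ have sum $o(1)$. Let $\Pi$ project onto the remaining eigenspaces.

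Split the Gram matrix as $\Gamma'+\Gamma''$, the Gram matrices of the functions $\Pi\phi_{\pm\zeta_i}$ and $(I-\Pi)\phi_{\pm\zeta_i}$. Group the indices into pairs $\pm\zeta_i$. There are three contributions to its distance from $I$.

- We have $\mathbb E\operatorname{tr}\Gamma''=o(n)$. The part of $\Gamma''$ outside the diagonal blocks has trace norm at most $2\operatorname{tr}\Gamma''$.
- An entry of $\Gamma'$ outside these blocks has mean square $\operatorname{tr}[(\Pi\mathcal K)^2]\le n^{-1-\eta'}$. That part of $\Gamma'$ has expected trace norm at most $\sqrt D\,(D^2n^{-1-\eta'})^{1/2}=o(n)$.
- Each diagonal block of the full matrix has unit diagonal and off-diagonal entry $\exp(-2\langle\zeta_i,\Sigma\zeta_i\rangle/t)$. This entry has mean at most $(1+4\mu_{J+1}/t)^{-1/2}=o(1)$.

Thus $\mathbb E\|\Gamma-I\|_1=o(n)$. Choose a realization satisfying both estimates and divide $G$ by its Lipschitz constant. This changes $\Gamma$ by $o(n)$ in trace norm. ∎

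## Appendix D: Proof of Theorem 3

Throughout, $p=\lfloor n/\log n\rfloor$. Thus $p=o(n)$ and $\delta_p\sim\delta_n$.

### D.1 Upper Bounds

Write $\nabla f(u)=\beta u+\omega G(u)$ with $G$ $1$-Lipschitz. Approximate the first term with $\lfloor n/2\rfloor$ principal components, at mean squared cost $O(n^{1-\alpha})=o(\delta_n)$. Approximate the second with $\lfloor n/2\rfloor$ directions from Lemma 2. This proves the upper bound in (i). It follows that
$$\lambda_{n+1}\le\frac{T_p(f)}{n+1-p}\le(1+o(1))\frac{\omega^2\delta_n}{n}.$$
Theorem 1 gives the upper bounds in (iii) and (iv), since $\sum_j\min\{\mu_j,s\}\asymp s^{1-1/\alpha}$ as $s\to0$.

For (ii), let $V$ be the leading eigenspace of $\mathcal C\Sigma$, using only nonzero eigenvalues. Then $\Sigma^{1/2}V$ is the leading eigenspace of $\Sigma^{1/2}\mathcal C\Sigma^{1/2}$. By (3), the error is at most the sum of that operator's eigenvalues beyond the $n$th.

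Split $\mathcal C=\mathcal C_1+\mathcal C_2$ spectrally, with $\operatorname{rank}\mathcal C_1\le p$ and $\operatorname{tr}\mathcal C_2=T_p(f)$. Weyl's inequality and Ky Fan's principle give
$$\operatorname{Err}(f,V)\le\operatorname{tr}(\Sigma^{1/2}\mathcal C_2\Sigma^{1/2}M)$$
whenever $0\preceq M\preceq I$ and $\operatorname{tr}(I-M)\le n-p$. Take $Me_j=\min\{1,s/\mu_j\}e_j$. The right side is then at most $sT_p(f)$, while
$$\operatorname{tr}(I-M)=\sum_j(1-s/\mu_j)_+\sim\frac{\alpha}{\alpha+1}(c_0/s)^{1/\alpha}.$$
Choosing $s$ to make this trace equal $n-p$ gives, uniformly in $f$,
$$\operatorname{Err}(f,V)\le(1+o(1))\Big(\frac\alpha{\alpha+1}\Big)^\alpha\mu_nT_p(f). \tag{7}$$
The upper bound in (ii) follows.

### D.2 Lower Bounds in (i) and (ii)

Take an even $D\sim(1+1/\alpha)n$, and identify $\mathbb R^D$ with $Z=\operatorname{span}\{e_{p+1},\dots,e_{p+D}\}$. Choose $\pi_i$ proportional to $1/\mu_{p+2\lceil i/2\rceil}$. Then $\max_i\pi_i=O(1/n)$ and, uniformly in $i$,
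$$\mu_{p+i}\pi_i\sim c_0(\alpha+1)D^{-\alpha-1}. \tag{8}$$
Apply Lemma 3 with $J=0$, and lift $G$ to $g$ by Lemma 1. With $y=P_Yu$ and $z=P_Zu$, define
$$f(u)=\tfrac\beta2\|u\|^2+\omega g(y+z),\qquad f_0(u)=\omega\langle G(y),z\rangle .$$
Then $f\in\mathcal F(m,L)$.

Let $V$ be any subspace of dimension at most $n$. Enlarging it to $V'=V+\operatorname{span}\{e_1,\dots,e_p\}$ can only reduce the error. Given $P_{V'}U$, the vector $y$ is known and $f_0$ is linear. Hence
$$\operatorname{Err}(f_0,V')=\omega^2\operatorname{tr}(\Sigma_{V'}\mathbb E[G\otimes G]).$$
The projector onto $\Sigma^{1/2}V'$ is the sum of the projector onto the first $p$ coordinates and a projector of rank at most $n$. So this trace is at least the sum of all but the $n$ largest eigenvalues of $\Sigma^{1/2}\mathbb E[G\otimes G]\Sigma^{1/2}$. Lemma 3 and (8) give
$$\begin{aligned}\operatorname{Err}(f_0,V')&\ge(1-o(1))\,\omega^2t\,c_0(\alpha+1)D^{-\alpha-1}(D-n)\\&\sim(1-\eta)\Big(\frac\alpha{\alpha+1}\Big)^\alpha\mu_n\omega^2\delta_n .\end{aligned}$$

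In the coordinates beyond $p$, the gradient of $f-f_0$ has norm at most $(|\beta|+\omega)(\sum_{j>p}u_j^2)^{1/2}$. The Poincaré inequality in those coordinates gives
$$\operatorname{Err}(f-f_0,V')\le(|\beta|+\omega)^2\mu_{p+1}\sum_{j>p}\mu_j=O(p^{1-2\alpha})=o(\mu_n\delta_n).$$
Both estimates are uniform in $V$, and $\operatorname{Err}(\cdot,V')^{1/2}$ is a seminorm. Letting $n\to\infty$ and then $\eta\to0$ proves (ii).

Combining (ii) with (7) gives $\sup_fT_p(f)\ge(1-o(1))\omega^2\delta_p$. Since $p$ takes every sufficiently large integer value, (i) follows.

### D.3 Lower Bounds in (iii) and (iv)

Fix $\eta$ and $J$. Apply Lemma 3 with uniform $\pi$ and an even $D\sim(1+\eta)n$. For large $n$, at least $n$ eigenvalues of $\Gamma$ exceed $1-\eta$. Thus at least $n$ eigenvalues of $\omega^2\mathbb E[G\otimes G]$ exceed
$$\tau:=(1-\eta)^3\omega^2\delta_n/n .$$
Lift $G$ into $Z=\operatorname{span}\{e_{N+1},\dots,e_{N+D}\}$. Both functionals below depend on $Y\oplus Z$ only through the summand
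$$f_2(y+z)=\tfrac\beta2\|y+z\|^2+\omega g(y+z).$$
We have $\|P_Z\nabla f_2-\omega G(y)\|\le(|\beta|+\omega)\|z\|$, which tends to zero in $L^2$ as $N\to\infty$ with $n$ fixed. For large $N$, the compression of $\mathcal C$ to $Z$ therefore has $n$ eigenvalues above $\tau$. Hence $\lambda_n>\tau$, and
$$\text{every eigenvector of }\mathcal C\text{ with eigenvalue at most }\tau\text{ is orthogonal to }\mathcal A_n. \tag{9}$$

*Part (iv).* Take $J=0$ and $f(u)=\frac\beta2\|u\|^2+\omega g(y+z)$. Each $e_j$ orthogonal to $Y\oplus Z$ is an eigenvector with eigenvalue $\beta^2\mu_j$. Let $\mathcal I$ be the set of such indices with $\beta^2\mu_j\le\tau$. By (9), revealing all coordinates outside $\mathcal I$ can only reduce the error. Therefore
$$\operatorname{Err}(f,\mathcal A_n)\ge\frac{\beta^2}2\sum_{j\in\mathcal I}\mu_j^2\asymp\tau^{2-1/\alpha}.$$
Here we used $\tau^{-1/\alpha}\gg\log^2n$ and took $N\gg\tau^{-1/\alpha}$.

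*Part (iii).* Take $J\ge2$. Fix smooth, compactly supported, even functions $a_1,\dots,a_{J-1}$ that are centered and orthonormal under $N(0,\mu_J)$. With $R=\tau^{-1/4}$, set
$$f_1(u)=\sqrt{(1-\eta)\tau}\sum_{j<J}a_j(u_J)R\sin(u_j/R)+\frac{\tau^{2/3}}2\sum_{j<J}u_j^2+\frac L4u_J^2 .$$
For $j<J$, the only possibly nonzero Hessian entries are
$$\partial_j^2f_1=\tau^{2/3}+O(\tau^{3/4}),\qquad\partial_j\partial_Jf_1=O(\tau^{1/2}),\qquad\partial_J^2f_1=L/2+O(\tau^{1/4}).$$
A Schur complement shows that the Hessian is positive semidefinite for large $n$, and its norm is $L/2+o(1)$. Since $m\le0$ and the two summands use disjoint coordinates, $f=f_1+f_2$ belongs to $\mathcal F(m,L)$.

For $j<J$, the derivative $\partial_jf$ is centered. It is orthogonal in $L^2(\rho)$ to $\partial_if$ for $i<J$, $i\ne j$, by the choice of the $a_i$. It is orthogonal to $\partial_Jf$ by parity in $u_J$, and to the remaining derivatives by independence. So $e_j$ is an eigenvector, with eigenvalue at most $(1-\eta)\tau+\tau^{4/3}\mu_j<\tau$.

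By (9), the error is at least the mean conditional variance given all coordinates from $J$ onward. The sine and quadratic terms are uncorrelated, so
$$\operatorname{Err}(f,\mathcal A_n)\ge(1-\eta)\tau\sum_{j<J}\mathbb E[R^2\sin^2(U_j/R)]\sim(1-\eta)\tau\sum_{j<J}\mu_j .$$
Let $n\to\infty$, then $J\to\infty$ and $\eta\to0$. ∎

## Appendix E: Proof of Theorem 4

For each $l\ge4$, reserve a block $Y_l$ of $l$ coordinates and one further coordinate $j_l$. Choose all these indices odd and distinct. For a large integer $q=q_l$, put $n_l=q^l$ and $A_l=q^{-\sqrt l-1}$. In standardized coordinates $x$ on $Y_l$, let
$$G_l=A_ln_l^{-1/2}\big(\cos\langle k,x\rangle,\ \sin\langle k,x\rangle\big)_{k\in\{1,\dots,q\}^l}\in\mathbb R^{2n_l}.$$
Its components are orthogonal for Lebesgue measure on $[0,2\pi]^l$, where the Gaussian density is bounded below. Hence
$$\mathbb E[G_l\otimes G_l]\succeq2\tau_lI,\qquad\tau_l=c_lA_l^2/n_l,$$
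with $c_l>0$ independent of $q$.

Fix a smooth compactly supported $\chi$ equal to one near zero. Put $g_l(y,z)=\chi(\|z\|^2)\langle G_l(y),z\rangle$. Its derivative of order $s$ has norm at most $C_{l,s}A_lq^s$, with $C_{l,s}$ independent of $q$. Choose $q\ge l$ so large that these bounds are at most one for $s\le\sqrt l$, and also
$$\tau_l\le\mu_{j_l},\qquad c_l\min\{1,\mu_{j_l}/2\}\ge1/q .$$

Place the variables $z_l$ in disjoint blocks $Z_l$ of even coordinates, and define
$$f(u)=\sum_{l\ge4}\Big[\tfrac12\|y_l+z_l\|^2+g_l(y_l,z_l)+\tfrac12\sqrt{\tau_l/\mu_{j_l}}\;u_{j_l}^2\Big].$$
The summands are convex, use disjoint coordinates, and vanish at zero. Their gradients at zero have the square-summable norms $A_l$. Their derivatives of each fixed order $s\ge2$ are bounded uniformly in $l$. Thus $f$ is well defined and has the stated regularity.

As in D.3, place each $Z_l$ far enough out that the compression of $\mathcal C$ to $Z_l$ exceeds $\tau_lI$. Then $\lambda_{2n_l}>\tau_l$. The vector $e_{j_l}$ is an eigenvector with eigenvalue $\tau_l$, so it is orthogonal to $\mathcal A_{n_l}$. With $\epsilon_l=(2\sqrt l+3)/l\to0$, we obtain
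$$T_{n_l}(f)\ge n_l\tau_l\ge n_l^{-\epsilon_l},\qquad\operatorname{Err}(f,\mathcal A_{n_l})\ge\tfrac12\tau_l\mu_{j_l}\ge n_l^{-1-\epsilon_l}.\qquad∎$$

## Appendix F: Proof of Theorem 5

The lower bound follows from Theorem 3(ii), because $\dim\widehat V_B\le2B$. For the upper bound, let $Q$ project onto $\widehat V_B^\perp$. By (3),
$$\operatorname{Err}(f,\widehat V_B)\le\|Q\Sigma Q\|_{\rm op}\operatorname{tr}(Q\mathcal CQ).$$
We bound the two factors using independent halves of the sample.

*First factor.* We use the following bound of Koltchinskii and Lounici (2017). Let $\widehat M$ be the empirical second moment of $B'$ independent centered Gaussian vectors with covariance $M\preceq I$. For $s\ge1$, with probability at least $1-e^{-s}$,
$$\|\widehat M-M\|_{\rm op}\le C(\sqrt a+a),\qquad a=(\operatorname{tr}M+s)/B',$$
where $C$ is universal.

Apply this to $(\Sigma+tI)^{-1/2}U^{(b)}$ in the first half of the sample. Here $\operatorname{tr}M=O(t^{-1/\alpha})$. With $t$ a large multiple of $B^{-\alpha}$, the deviation is at most $1/2$ with probability at least $1-e^{-cB}$. On that event, every $v$ orthogonal to these inputs satisfies
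$$\langle v,\Sigma v\rangle\le\tfrac12\langle v,(\Sigma+tI)v\rangle,$$
so $\langle v,\Sigma v\rangle\le t\|v\|^2$. Off that event we use the bound $\mu_1\|v\|^2$. The first factor is thus bounded by a function of the first half with mean $O(B^{-\alpha})$.

*Second factor.* From the second half, set aside one gradient $g_0$. Pair the others to obtain $B'\asymp B$ independent copies of $\Delta=\nabla f(U)-\nabla f(U')$. Let $M=\mathbb E[\Delta\otimes\Delta]\preceq2\mathcal C$, let $\widehat M$ be its empirical version, and let $Q'$ project onto $\ker\widehat M$.

For a fresh input $U$, we have $\|Q\nabla f(U)\|\le\|Q'(\nabla f(U)-g_0)\|$. The second factor is therefore bounded by a function of the second half with mean $\mathbb E\operatorname{tr}(Q'MQ')$. Since $Q'MQ'=Q'(M-\widehat M)Q'$, splitting its eigenvalues at $k$ gives
$$\mathbb E\operatorname{tr}(Q'MQ')\le k\,\mathbb E\|M-\widehat M\|_{\rm op}+2T_k(f)\le k\sqrt{\mathbb E\|\Delta\|^4/B'}+2T_k(f).$$
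The fourth moment is bounded uniformly over $\mathcal F(m,L)$. With $k=\lfloor B^{1/4}\rfloor$, Theorem 3(i) bounds this by $O((\log B)^{-\alpha})$. Multiplying the two means completes the proof. ∎

## Appendix G: Proof of Theorem 6

Write $\theta=((L-m)/(L+m))^2$.

*Upper bound.* Let $(v_i)$ be dense in $\mathcal H$. Projecting onto the span of $\nabla f(v_1),\dots,\nabla f(v_n)$ shows that
$$T_n(f)\le L^2\,\mathbb E\min_{i\le n}\|U-v_i\|^2\to0$$
uniformly in $f$. For every $r>0$,
$$T_n(f)\ge\mathbb P(\|U\|\le r)\,\big(\operatorname{dist}(\nabla f(0),\mathcal A_n)-Lr\big)_+^2 .$$
Hence $\operatorname{dist}(\nabla f(0),\mathcal A_n)\to0$ uniformly.

De Klerk, Glineur and Taylor (2017) prove that one gradient step with exact line search multiplies the optimality gap of an $m$-strongly convex, $L$-smooth function on Euclidean space by at most $\theta$. Apply this on $\operatorname{span}\{u^*,\nabla f(0)\}$, starting from zero. The resulting point is $-s\nabla f(0)$, with $0\le s\le1/m$ and $\|\nabla f(0)\|\le L\|u^*\|$. Projecting it onto $\mathcal A_n$ changes its value by $o(1)$ uniformly. Since $f(0)-f(u^*)\ge m\|u^*\|^2/2$, the limit superior is at most $\theta$.

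*Lower bound.* Fix $n$. Let $E=\operatorname{span}\{u^*,e_1,\dots,e_d\}$, and let $E'$ be an isometric copy of $E$ orthogonal to it. Choose a symmetric $2\times2$ matrix $A$ with eigenvalues $m,L$, for which the first basis vector has spectral weights proportional to $m^{-2},L^{-2}$. Then
$$A_{11}:(A^2)_{11}:(A^3)_{11}=(m^{-1}+L^{-1}):2:(m+L).$$
Let $H$ act as the block matrix $(A_{ij}I)$ on $E\oplus E'$ and as $mI$ on the complement. Put $f(u)=\frac12\langle u-u^*,H(u-u^*)\rangle$. For $v\in E$,
$$2f(Hv)=(A^3)_{11}\|v\|^2-2(A^2)_{11}\langle v,u^*\rangle+A_{11}\|u^*\|^2 .$$
Minimizing over $v$ gives
$$\operatorname{Gap}(f,HE)=1-\frac{((A^2)_{11})^2}{A_{11}(A^3)_{11}}=\theta .$$

Here $\mathcal C=H(\Sigma+u^*\otimes u^*)H$, so $\lambda_n\ge m^2\mu_n$. Every $w\in\mathcal A_n$ equals $\mathcal Cw'$ for some $w'$ with $\|w'\|\le\|w\|/\lambda_n$. Consequently
$$\operatorname{dist}(w,HE)\le\frac{L^2\mu_{d+1}}{m^2\mu_n}\|w\| .$$
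The minimizer over any subspace has norm at most $(1+\sqrt{L/m})\|u^*\|$. Letting $d\to\infty$ therefore gives $\sup_f\operatorname{Gap}(f,\mathcal A_n)\ge\theta$.

Finally, the span of $B$ sampled gradients is $HW$, where $W=\operatorname{span}\{U^{(b)}-u^*\}$ does not depend on $d$. Since $\|(I-P_E)|_W\|_{\rm op}\to0$, the same argument applies to each realization of the sample. Fatou's lemma gives the bound in expectation. ∎
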